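# The Exact Price of Queries in Online Conformal Prediction Beyond Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In online conformal prediction (OCP) beyond feedback, introduced by Skalse, Pona, Simeone and Paoletti, a label can be seen only by giving up the prediction for that round. Their algorithm queries at a constant rate and has regret at most $(2\sqrt{\ln|M|}+1)T^{2/3}$ over $T$ rounds with threshold set $M$. We study how far this can be lowered. For a coverage parameter $\beta\ge 2/3$, we construct an adaptive adversary that forces pseudo-regret
$$\big(9\beta^2(1-\beta)/\pi^2\big)^{1/3}\,T^{2/3}-O(T^{1/3})$$
on every learner. The constant is exact: we attain it for binary labels with any finite $M$, and for two thresholds with any label space. The adversary is built from a cycloid, and the learner from the Student distribution with three degrees of freedom. No learner with a preset query budget is optimal. For two thresholds, oblivious adversaries force a strictly smaller constant, but at least $0.63$ times the adaptive one. For the associated partial monitoring game with arbitrary $M$, we determine the constant within a factor $(3/(2\beta^2))^{1/3}$.

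## 1 Introduction

Conformal prediction turns the scores of a black-box classifier into sets of labels with a prescribed coverage. *Online conformal prediction* does this on data streams that need not be exchangeable, normally by correcting itself after each observed error [2].

Skalse et al. [1] consider a learner that never observes its errors, since each round is spent either on a prediction or on a request for the label. Their algorithm, OCPQ, runs exponential weights on a random sample of the rounds. Its regret is $O(T^{2/3})$, and this exponent is optimal. What remains to be improved is the leading constant, which determines how much coverage can be certified. With their six thresholds, $\beta=0.9$ and $T=10^4$, the certified coverage is about $0.73$.

Two other issues in [1] also depend on this constant. That paper argues that adapting the query rate does not help in the worst case, and it leaves adaptive adversaries to future work.

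We compute the optimal constant against adaptive adversaries. The answer shows that adaptivity matters at leading order for both players.

### 1.1 Problem Formulation

We use the protocol and reward of [1]. Fix a finite label space $\mathcal Y$ with $|\mathcal Y|\ge2$, a finite set $M\subset[0,1]$ containing $0$ and $1$, and $\beta\in(0,1)$. Write $\alpha=1-\beta$ and $r_m=1-\alpha m$.

On round $t$ the learner sees the classifier's probabilities $p_C(\cdot\mid x_t)$ and draws an action $a_t\in M\cup\{\texttt{query}\}$. A query reveals the label $y_t$. A threshold $m$ reveals nothing, and outputs
$$\{y: p_C(y\mid x_t)\ge \max_{y'}p_C(y'\mid x_t)-m\}.$$
The *state* $s_t$ is the smallest threshold in $M$ whose set contains $y_t$. The rewards are
$$R(m,s)=r_m\mathbf 1\{s\le m\},\qquad R(\texttt{query},s)=0 .$$

An *oblivious* adversary fixes all classifier outputs and labels in advance. An *adaptive* adversary may base them on earlier rounds, but not on the current action. By *regret* we mean the pseudo-regret
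$$\max_{m\in M}\ \mathbb E\sum_{t=1}^T\big(R(m,s_t)-R(a_t,s_t)\big).$$
On a fixed stream this is the expected regret of [1]. Let $V_T$ and $V_T^{\rm obl}$ be its minimax values against the two kinds of adversary, so that $V_T^{\rm obl}\le V_T$.

Let $q_t$ be the learner's conditional probability of querying on round $t$, and let $Q$ be its number of queries. The learner has a *preset budget* if $\sum_t q_t$ always equals a number $B$ fixed in advance. This includes every constant rate and every fixed schedule of rates. Asymptotic notation refers to $T\to\infty$ with $M$ and $\beta$ fixed.

### 1.2 Related Work

**OCP With Limited Feedback.** The closest work is [1]. Its argument for constant rates shows that they minimise its regret *upper bound* among strategies with a given preset budget. Yang et al. [3] allow adaptive adversaries under semi-bandit feedback. Recent results on the cost of coverage constraints [4, 5] concern learners whose predictions receive feedback.

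**Label-Efficient Learning and Partial Monitoring.** Importance-weighted queries and two-hypothesis lower bounds of order $T^{2/3}$ are due to Cesa-Bianchi, Lugosi and Stoltz [6, 7]. General games are treated in [8, 9]. The upper and lower bounds in these works differ by constant factors. Castro et al. [10] query more often when the experts disagree, which saves labels while keeping a given regret bound. Our query rule has the same qualitative shape.

**Sharp Minimax Constants.** With full feedback, Cover [11] showed that two experts have minimax regret asymptotic to $\sqrt{T/(2\pi)}$. We use his device of equalising the two outcomes. Differential equations for such games are developed in [12], and under partial feedback in [13]. Our learner for general $M$ uses random playout [14]. The reward above is that of a posted price, for which fictitious samples appear in [15], and whose one-sided structure is exploited in [16].

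**Games With Incomplete Information.** Our adversaries control the learner's posterior about a hidden variable, following Aumann and Maschler [17]. Zamir [18] found a per-round error of order $T^{-1/3}$ in a game with costly observation, and Mertens and Zamir [19] found the normal density in error terms of order $T^{-1/2}$. The coupling functional in Appendix A.3 is the maximal covariance of [21, 22]. We know of no published exact constant for a partial monitoring game with rate $T^{2/3}$. Zamir's example is treated further in [20], and we have not been able to check whether its limiting coefficient is computed there.

### 1.3 Contributions

- We prove an explicit finite-horizon lower bound for every label space and threshold set.
- We match its leading constant for binary labels and for two thresholds. The same proof solves costly matching pennies.
- We show that preset budgets are strictly suboptimal. For small $\beta$ this holds even against oblivious adversaries.
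- We show that adaptive adversaries are strictly stronger than oblivious ones at leading order.
- For arbitrary $M$, we bound the constant of the associated game from both sides by means of a Brownian maximum.

## 2 Online Conformal Prediction With State-Dependent Queries

### 2.1 Partial Monitoring Game Formulation

If the learner ignores the classifier's outputs, it plays a partial monitoring game whose outcome is $s_t\in M$. This game is called OCPWF in [1]. We call the case $M=\{0,1\}$ the *two-threshold game with baseline $\beta$*. In it, put
$$\xi_t=\mathbf 1\{s_t=0\}-\beta\in\{\alpha,-\beta\}.$$
Threshold $0$ earns $\beta+\xi_t$ and threshold $1$ earns $\beta$.

Every OCP problem contains two-threshold games. Fix $d\in M\setminus\{0\}$. Let the classifier always give probabilities $(1+d)/2$ and $(1-d)/2$ to two labels, and let the true label be one of these. Then $s_t\in\{0,d\}$, and each threshold is dominated by $0$ or by $d$. Hence *every lower bound for the two-threshold game with baseline $r_d$ holds for the OCP problem*.

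Our constants are
$$c(r)=\left(\frac{9r^2(1-r)}{\pi^2}\right)^{1/3},\qquad c_M=\max_{d\in M\setminus\{0\}}c(r_d).$$
Since $c$ decreases on $[2/3,1]$, we have $c_M=c(\beta)$ whenever $\beta\ge2/3$.

### 2.2 The Algorithm

We begin with a heuristic, which the proofs do not use. Let $z$ estimate $\sum_t\xi_t$, and let $\Phi(z,n)$ be a potential with $n$ rounds left. Querying at rate $q$ costs $\beta q$ in reward and about $\alpha\beta\Phi_{zz}/(2q)$ in estimation noise. Optimising $q$ gives
$$\Phi_n=\sqrt{2\alpha\beta^2\Phi_{zz}}.$$
So $\Phi_{zz}$ solves a fast diffusion equation, whose Barenblatt solution [23] is a Student density with three degrees of freedom.

Accordingly, for $b>0$ define
$$\Phi_b(z)=\frac z2+\frac{b+z\arctan(z/b)}{\pi},\qquad w_b(z)=\frac{b^2}{b^2+z^2}.$$
Both players use the widths
$$b_0=4,\qquad \lambda_n=\sqrt{\frac{\alpha}{\pi b_n}},\qquad \delta_n=2\pi\beta\lambda_n,\qquad b_{n+1}=b_n+\delta_n .$$

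**Algorithm 1.** The inputs are a baseline $\beta$, a horizon $T$ and an offset $z$, which is $0$ by default. Set $Z_1=z$. On round $t$:

1. Let $n=T-t$, $b=b_n$ and $q=\lambda_nw_b(Z_t)+2/b$.
2. Let $u^\circ=q\,[\Phi_b(Z_t+\alpha/q)-\Phi_b(Z_t-\beta/q)]$ and $u=\min\{u^\circ,1-q\}$.
3. Query with probability $q$, play threshold $0$ with probability $u$, and otherwise play threshold $1$.
4. Set $Z_{t+1}=Z_t+\xi_t/q$ after a query, and $Z_{t+1}=Z_t$ otherwise.

The query rate is largest when the two thresholds appear tied.

### 2.3 The Cycloid Adversary

Let $f:[0,1]\to[0,1/\pi]$ be the arch traced by a point on a rolling circle of circumference one:
$$p=\frac{\theta-\sin\theta}{2\pi},\qquad f(p)=\frac{1-\cos\theta}{2\pi},\qquad 0\le\theta\le2\pi .$$
The adversary secretly draws $m^*$ uniformly from $\{0,1\}$. On round $t$, let $n=T-t$, and let $p$ be the learner's posterior probability that $m^*=0$. The adversary finds the smallest $\Delta>0$ with
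$$\Delta=\delta_n\min\{f(p+\Delta/\beta),\,f(p-\Delta/\alpha)\}.\tag{1}$$
It sets $s_t=0$ with probability $\beta+\Delta/p$ if $m^*=0$, and with probability $\beta-\Delta/(1-p)$ if $m^*=1$.

Both thresholds then look equally good to the learner, while $m^*$ has an advantage of $\Delta$. Equation (1) ensures that the information in a query is never worth more than the reward it forfeits.

## 3 Theoretical Results

The proofs are in Appendix A. We start with the lower bound.

**Theorem 1.** *For every $\mathcal Y$, $M$, $\beta$ and $T$,*
$$V_T\ \ge\ c_MT^{2/3}-2T^{1/3}/c_M-2 .$$

Its leading term can be attained.

**Theorem 2.**

*(a) If $M=\{0,1\}$, then Algorithm 1 has regret at most $c(\beta)T^{2/3}+6T^{1/3}/c(\beta)+4$ against every adaptive adversary.*

*(b) If $|\mathcal Y|=2$ and $M$ is any finite threshold set, then $V_T\le c_MT^{2/3}+O(T^{5/9})$.*

As observed in [1], the fraction $p_{\rm cover}$ of rounds with a covering prediction is at least the average reward, and threshold $1$ always earns $\beta$. This gives the following.

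**Corollary 1.** *If $|M|=2$ or $|\mathcal Y|=2$, then $V_T/T^{2/3}\to c_M$. The learners of Theorem 2 satisfy $\mathbb E[p_{\rm cover}]\ge\beta-(c_M+o(1))T^{-1/3}$.*

The method also solves the standard example of a hard partial monitoring game. In *costly matching pennies* [9], two actions with losses $(0,1)$ and $(1,0)$ reveal nothing, and a third with losses $(\ell,\ell)$ reveals the outcome.

**Proposition 1.** *For $\ell>1/2$, the minimax regret of costly matching pennies against adaptive adversaries is $\big(9(\ell-\frac12)/\pi^2\big)^{1/3}T^{2/3}+O(T^{1/3})$.*

We next allow arbitrary threshold sets. For a standard Brownian motion $W$, let
$$g_M=\mathbb E\max_{m\in M}W(m).$$
This equals $1/\sqrt{2\pi}$ for two thresholds and is never more than twice that.

**Theorem 3.** *In the OCPWF game against adaptive adversaries:*

*(a) every learner has worst-case regret at least $(1-o(1))\big(\frac92\alpha\beta^2g_M^2\big)^{1/3}T^{2/3}$;*

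*(b) every learner with a preset budget has worst-case regret at least $(1-o(1))\big(\frac{27}4\alpha\beta^2g_M^2\big)^{1/3}T^{2/3}$;*

*(c) some constant-rate learner has regret at most $(1+o(1))\big(\frac{27}4\alpha g_M^2\big)^{1/3}T^{2/3}$.*

Part (c) applies to OCP with any label space. For $|M|>2$, parts (a) and (b) are claims about the game only, because the classifier's output can rule out some states. Applying (b) to the two-threshold games of Section 2.1 gives a separation for OCP itself.

**Corollary 2.** *Against adaptive adversaries, every OCP learner with a preset budget has worst-case regret at least $\big((3\pi/8)^{1/3}-o(1)\big)c_MT^{2/3}$.*

Since $(3\pi/8)^{1/3}>1.056$, such learners are suboptimal in both cases of Corollary 1. Finally, we return to the oblivious model of [1].

**Theorem 4.**

*(a) For every $\mathcal Y$ and $M$, and all large $T$, we have $V_T^{\rm obl}\ge0.63\,c_MT^{2/3}$.*

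*(b) If $M=\{0,1\}$, then $\limsup_T V_T^{\rm obl}/T^{2/3}<c(\beta)$.*

*(c) Every learner with a preset budget has regret at least $(\frac14-o(1))(\alpha\beta)^{1/3}T^{2/3}$ on some fixed stream.*

Part (b) contrasts with Cover's game, where independent coin flips are already a worst case. By (c) and Theorem 2(a), preset budgets lose a factor of at least $\beta^{-1/3}/4$ for two thresholds in the oblivious model. This factor is unbounded as $\beta\to0$.

## 4 Numerical Comparison

The table evaluates the coefficients of $T^{2/3}$ at $\beta=0.9$. The six-point grid $\{0,0.2,\dots,1\}$ is the one used in [1]. Lower-order terms are omitted, and they can matter at moderate horizons.

| Setting | Upper bound of [1] | Our upper bound | Our lower bound, adaptive | Our lower bound, oblivious |
|---|---|---|---|---|
| Two thresholds | 2.665 | 0.420 | 0.420 | 0.26 |
| Six thresholds, binary labels | 3.677 | 0.420 | 0.420 | 0.26 |
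| Six thresholds, OCPWF | 3.677 | 0.608 | 0.494 | 0.26 |

## 5 Discussion

**Conclusions and Significance.** For a binary classifier, such as a monitor that labels prompts safe or unsafe, the leading term of the minimax regret against adaptive adversaries has a closed form. At $\beta=0.9$ it is less than a sixth of the guarantee of OCPQ. Reaching it requires the total amount of querying to depend on the observed labels. Restricting to oblivious streams can save a further factor of at most $1.6$.

**Limitations and Future Work.** We do not determine the oblivious constant, or the constant when $|M|$ and $|\mathcal Y|$ both exceed two. Our lower bounds also hold when the maximum over thresholds is taken inside the expectation. Against adaptive adversaries, our upper bounds cover pseudo-regret only.

## References

[1] J. Skalse, E. Pona, O. Simeone, N. Paoletti. Online conformal prediction beyond feedback. arXiv:2608.07139, 2026.

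[2] I. Gibbs, E. Candès. Adaptive conformal inference under distribution shift. NeurIPS, 2021.

[3] J. Yang, K. Kim, S. Park. Online conformal prediction with adversarial semi-bandit feedback via regret minimization. arXiv:2604.17984, 2026.

[4] Y. Gui, R. F. Barber, C. Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.

[5] M. Liu. The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646, 2026.

[6] N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. IEEE Trans. Inf. Theory, 2005.

[7] N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Regret minimization under partial monitoring. Math. Oper. Res., 2006.

[8] A. Antos, G. Bartók, D. Pál, C. Szepesvári. Toward a classification of finite partial-monitoring games. arXiv:1102.2041, 2011.

[9] T. Lattimore, C. Szepesvári. Exploration by optimisation in partial monitoring. arXiv:1907.05772, 2019.

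[10] R. M. Castro, F. Hellström, T. van Erven. Adaptive selective sampling for online prediction with experts. NeurIPS, 2023.

[11] T. M. Cover. Behavior of sequential predictors of binary sequences. Fourth Prague Conference on Information Theory, 1965.

[12] N. Drenska, R. V. Kohn. Prediction with expert advice: a PDE perspective. J. Nonlinear Sci., 2020.

[13] E. Bayraktar, I. Ekren, X. Zhang. A PDE approach for regret bounds under partial monitoring. arXiv:2209.01256, 2022.

[14] A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: from value to algorithms. NeurIPS, 2012.

[15] A. Blum, J. Hartline. Near-optimal online auctions. SODA, 2005.

[16] Y. Han, Z. Zhou, A. Flores, E. Ordentlich, T. Weissman. Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv:2007.04568, 2020.

[17] R. Aumann, M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

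[18] S. Zamir. On repeated games with general information function. Int. J. Game Theory, 1973.

[19] J.-F. Mertens, S. Zamir. The normal distribution and repeated games. Int. J. Game Theory, 1976.

[20] J.-F. Mertens, S. Sorin, S. Zamir. *Repeated Games*. Cambridge University Press, 2015.

[21] B. De Meyer. Price dynamics on a stock market with asymmetric information. Games Econ. Behav., 2010.

[22] F. Gensbittel. Covariance control problems over martingales with fixed terminal distribution arising from game theory. SIAM J. Control Optim., 2013.

[23] J. L. Vázquez. *Smoothing and Decay Estimates for Nonlinear Diffusion Equations*. Oxford University Press, 2006.

## A Proofs

### A.1 The Lower Bound

We first estimate the widths. Write $E_T=\sum_{n<T}1/b_n$.

**Lemma 1.** *We have $\pi c(\beta)n^{2/3}\le b_n\le\pi c(\beta)n^{2/3}+5$ and $E_T\le\frac14+T^{1/3}/c(\beta)$.*

*Proof.* Let $K=2\beta\sqrt{\pi\alpha}\le2$. Then $\delta_n=Kb_n^{-1/2}$ and $(3K/2)^{2/3}=\pi c(\beta)$. Convexity gives $b_{n+1}^{3/2}\ge b_n^{3/2}+3K/2$, which proves the lower bound. Consequently
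$$b_n\le4+\frac K2+\int_0^nK\,(3Kx/2)^{-1/3}dx\le5+(3Kn/2)^{2/3}.$$
The lower bound also gives $E_T\le\frac14+3T^{1/3}/(\pi c(\beta))$. ∎

Several of our adversaries draw a hidden threshold $m^*$ at the start. Conditioning on its value gives an ordinary adaptive adversary. The learner's worst-case regret is therefore at least $\mathbb E\sum_tL_t$, where
$$L_t=R(m^*,s_t)-R(a_t,s_t).$$
Given the learner's history, $a_t$ is independent of $(m^*,s_t)$. In particular, the posterior of $m^*$ changes only on queries.

**Proof of Theorem 1.** By Section 2.1, it suffices to prove the bound with $c(\beta)$ in the two-threshold game with an arbitrary baseline $\beta$. We use the cycloid adversary. Since $dp/d\theta=f$, on $(0,1)$ we have
$$f'=\cot\frac\theta2,\qquad |ff'|=\frac{|\sin\theta|}{2\pi}\le\frac1{2\pi},\qquad f''=-\frac1{2\pi f^2}.\tag{2}$$

*The adversary is well defined.* Suppose $p\in(0,1)$. The right side of (1) is positive at $\Delta=0$ and vanishes at $\Delta=\min\{\alpha p,\beta(1-p)\}$. So (1) has a smallest solution strictly between these values, and the adversary's probabilities lie in $[0,1]$.

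Given the history, $s_t=0$ has probability $\beta$. Both thresholds have mean reward $\beta$, and $m^*$ has mean reward $\beta+\Delta$. After a query, the posterior $p'$ equals $p^+=p+\Delta/\beta$ with probability $\beta$ and $p^-=p-\Delta/\alpha$ with probability $\alpha$. Both values lie in $(0,1)$. The mean of $p'$ is $p$ and its variance is $\Delta^2/(\alpha\beta)$.

*A query does not pay.* By (1) and concavity, $f\ge\Delta/\delta_n$ on $[p^-,p^+]$. Taylor's theorem and (2) give
$$f(p)-\mathbb Ef(p')\le\frac12\cdot\frac{\Delta^2}{\alpha\beta}\cdot\frac{\delta_n^2}{2\pi\Delta^2}=\frac{\beta}{b_n}.\tag{3}$$
The mean of $L_t$ is $\Delta+\beta$ for a query and $\Delta$ for a prediction. Write $p_t$ for the posterior before round $t$. For either kind of action,
$$\mathbb E[L_t+b_nf(p_{t+1})\mid\text{history},a_t]\ge\Delta+b_nf(p_t).\tag{4}$$

*The advantage is nearly $\delta_nf(p)$.* Let $\tilde p\in\{p^-,p^+\}$ attain the minimum in (1), so that $\Delta=\delta_nf(\tilde p)$. The tangent at $\tilde p$ lies above $f$. Hence, by (2),
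$$\delta_nf(p)\le\Delta+\frac{\delta_n|f'(\tilde p)|\,\Delta}{\min\{\alpha,\beta\}}\le\Delta+\frac{\delta_n^2}{2\pi\min\{\alpha,\beta\}}\le\Delta+\frac2{b_n}.$$

The right side of (4) is thus at least $b_{n+1}f(p_t)-2/b_n$. Summing over $t$ and using $\max f=f(1/2)=1/\pi$, we obtain
$$\mathbb E\sum_tL_t\ge\frac{b_T-b_0}{\pi}-2E_T .$$
Lemma 1 completes the proof. ∎

### A.2 The Matching Upper Bounds

Differentiation gives
$$\Phi_b''=\frac{2w_b^2}{\pi b},\qquad\partial_b\Phi_b=\frac{w_b}{\pi}.\tag{5}$$
The derivative $\Phi_b'$ increases from $0$ to $1$, and $\Phi_b(z)-z=\Phi_b(-z)$. Since $\Phi_b(z)\to z^+$ as $b\to0$, integrating (5) in $b$ gives
$$0\le\Phi_b(z)-z^+\le\frac{b^3}{3\pi z^2}.\tag{6}$$
Finally, $w_b$ is nondecreasing in $b$, and both $\ln w_b$ and $w_b^{-1/2}$ are $(1/b)$-Lipschitz in $z$.

**Lemma 2.** *With offset $z$, the regret of Algorithm 1 is at most $\Phi_{b_T}(z)+6E_T$ relative to threshold $1$, and at most $\Phi_{b_T}(-z)+6E_T$ relative to threshold $0$. This remains true if it is run on at most $T$ adaptively selected rounds, each selected before its action is drawn.*

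*Proof.* Fix a round, and write $Z=Z_t$, $w=w_b(Z)$ and $\lambda=\lambda_n$. We have $q\le(4\pi)^{-1/2}+\frac12<1$. Also $u^\circ\in[0,1]$, since it is the slope of a chord of $\Phi_b$. So the algorithm is well defined. Put
$$D=\beta\,\Phi_b(Z+\alpha/q)+\alpha\,\Phi_b(Z-\beta/q)-\Phi_b(Z).$$
For both $\xi=\alpha$ and $\xi=-\beta$, direct substitution shows that
$$q\,[\Phi_b(Z+\xi/q)-\Phi_b(Z)]=qD+u^\circ\xi.\tag{7}$$

*Estimation noise.* Let $y=2/(bq)$, so that $\lambda w/q=1-y$. Within distance $1/q$ of $Z$ we have $\Phi_b''\le e^y\,\Phi_b''(Z)$. Taylor's theorem gives
$$qD\le\frac{\alpha\beta w^2}{\pi bq}\,e^y=\beta\lambda w\,(1-y)e^y\le\beta\lambda w.\tag{8}$$

*Clipping.* Since $1/q\le b/2$ and $w\le1$,
$$1-u^\circ\ge\int_{b/2}^\infty\Phi_b''(Z+h)\,dh\ge\frac2{\pi b}\int_{b/2}^\infty\Big(w^{-1/2}+\frac hb\Big)^{-4}dh\ge\frac{16\,w^{3/2}}{81\pi}\ge\frac{w^{3/2}}{16}.\tag{9}$$
The maximum of $\lambda w-w^{3/2}/16$ over $w\ge0$ is $1024\lambda^3/27$, which is at most $4/b$ because $b\ge4$. Hence $u^\circ-u=(u^\circ+q-1)^+\le6/b$.

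*One round.* Condition on the past and on $s_t$, and let $G_t=R(a_t,s_t)-\beta$. Then $\mathbb EG_t=u\xi_t-\beta q$. By (7), (8) and $\xi_t\le\alpha$,
$$\mathbb E[\Phi_b(Z_{t+1})-G_t]-\Phi_b(Z)=qD+\beta q+(u^\circ-u)\xi_t\le2\beta\lambda w+\frac6b .$$
By (5), $\Phi_{b_{n+1}}(Z)-\Phi_{b_n}(Z)\ge\delta_nw/\pi=2\beta\lambda w$. Therefore
$$\mathbb E[\Phi_{b_n}(Z_{t+1})-G_t]\le\Phi_{b_{n+1}}(Z_t)+6/b_n .$$

Sum this over the rounds played. By (6), the final estimate $Z_{\rm end}$ satisfies
$$\mathbb EZ_{\rm end}^+-\mathbb E\sum G_t\le\Phi_{b_T}(z)+6E_T .$$
Using $Z_{\rm end}^+\ge0$ gives the bound for threshold $1$. Using $\mathbb EZ_{\rm end}^+\ge\mathbb EZ_{\rm end}=z+\mathbb E\sum\xi_t$ gives the bound for threshold $0$. ∎

**Proof of Theorem 2.** Part (a) follows from Lemmas 1 and 2, since $\Phi_b(0)=b/\pi$.

For (b), define the *type* of a round as the smallest $d\in M$ whose set contains both labels. The learner sees the type before acting. On type $0$ it plays $0$ and earns the maximal reward. The rounds of a type $d>0$ form a two-threshold game with thresholds $0,d$ and baseline $r_d$.

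Let $N=\lceil T^{5/6}\rceil$. For each $d>0$, the learner runs a *short* copy of Algorithm 1, with horizon $N$ and offset $0$, on the first $N$ rounds of type $d$. On all later rounds of that type it runs a fresh *long* copy with horizon $T$. The first long copy to start has offset $0$. Every other long copy has offset $T^{3/4}$.

By Lemmas 1 and 2 and (6), conditionally on the history when a copy starts, its regrets are bounded as follows.

| Copy | Relative to $0$ | Relative to $d$ |
|---|---|---|
| Short | $O(T^{5/9})$ | $O(T^{5/9})$ |
| First long | $c_MT^{2/3}+O(T^{1/3})$ | $c_MT^{2/3}+O(T^{1/3})$ |
| Other long | $O(T^{1/2})$ | $O(T^{3/4})$ |

There are at most $2|M|$ copies, so the claim holds relative to $m=0$.

Now fix $m>0$. On a round of type $d>0$,
$$R(m,s)=\vartheta R(0,s)+(1-\vartheta)R(d,s)-\gamma_{m,d},$$
where $(\vartheta,\gamma_{m,d})=(0,\,r_d-r_m)$ if $m\ge d$, and $(\vartheta,\gamma_{m,d})=(r_m,\,(1-r_m)r_d)$ if $m<d$. Each penalty $\gamma_{m,d}$ is nonnegative. For $d\ne m$ it is at least a constant $\gamma_0>0$.

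Let $A$ be the event that a second long copy starts. On $A$, some positive type other than $m$ occurs at least $N$ times. The regret relative to $m$ is therefore at most
$$c_MT^{2/3}+O(T^{5/9})+\Pr(A)\big(O(T^{3/4})-\gamma_0N\big).$$
The last term is nonpositive for large $T$. ∎

**Proof of Proposition 1.** Convert losses to rewards, halve them, and add a suitable function of the outcome. This gives the two-threshold game with $\beta=1/2$, except that a query earns $\beta-\phi+\xi_t/2$, where $\phi=(\ell-\frac12)/2$.

Redefine $\lambda_n=\sqrt{\alpha\beta/(\pi\phi b_n)}$ and $\delta_n=2\pi\phi\lambda_n$, with $b_0$ large enough that $q<1$. The proof of Lemma 1 gives $b_n=(9\pi\phi\alpha\beta)^{1/3}n^{2/3}+O(1)$ and $E_T=O(T^{1/3})$.

In the lower bound, a query now has mean cost $\phi$, and the right side of (3) becomes $\phi/b_n$. In the upper bound, the right side of (8) becomes $\phi\lambda w$, and $\mathbb EG_t=(u+q/2)\xi_t-\phi q$. Let $u$ be the projection of $u^\circ-q/2$ onto $[0,1-q]$. By (9) and its mirror image, both $u^\circ$ and $1-u^\circ$ are at least $w^{3/2}/16$. So the projection moves this point by $O(1/b)$.

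Both arguments now give $b_T/\pi+O(T^{1/3})$. Doubling this proves the claim. ∎

### A.3 Arbitrary Threshold Sets

Let $\nu$ be the law on $M$ with $\nu(S\le m)=\beta/r_m$. Under $\nu$,
$$\mathbb ER(m,S)=\beta,\qquad\mathbb E[R(m,S)R(m',S)]=\beta\min\{r_m,r_{m'}\}.\tag{10}$$
For a law $\mu$ on $M$, define
$$h_k(\mu)=\frac1{\sqrt k}\max\ \mathbb E\sum_{i=1}^k\big(R(m^*,S_i)-\beta\big).$$
The maximum is over couplings of $m^*\sim\mu$ with $(S_1,\dots,S_k)\sim\nu^{\otimes k}$. The independent coupling shows that $h_k\ge0$. By averaging over permutations, we can fix an optimal coupling that is symmetric in the $S_i$.

Suppose the posterior of the hidden threshold is $\mu$. We say that the adversary *plays level $k$* if it draws $s_t$ from the law of $S_1$ given $m^*$ in this coupling. At level $0$ it draws $s_t\sim\nu$ independently of $m^*$. Put $\gamma=\sqrt{\alpha\beta}\,g_M$.

**Lemma 3.**

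*(i) The functions $h_k$ converge uniformly to a function $h$ whose maximum is $\gamma$, attained at some $\mu^\circ$.*

*(ii) At level $k\ge1$, the conditional mean of $L_t$ is $h_k(\mu)/\sqrt k$, plus $\beta$ if the learner queries.*

*(iii) At level $k\ge2$, the posterior $\mu'$ after a query satisfies $\mathbb Eh_{k-1}(\mu')\ge\sqrt{1-1/k}\;h_k(\mu)$.*

*Proof.* (i) Let $U_k=k^{-1/2}\sum_i(R(\cdot,S_i)-\beta)$. By (10), its covariance is $\alpha\beta\min\{1-m,1-m'\}$. So $U_k$ converges in law to the vector $U(m)=\sqrt{\alpha\beta}\,(W(m)-W(1))$. Second moments are bounded, so these vectors can be coupled with $\mathbb E\|U_k-U\|_\infty\to0$.

Let $h(\mu)$ be the supremum of $\mathbb EU(m^*)$ over couplings with $m^*\sim\mu$. Gluing couplings gives $|h_k-h|\le\mathbb E\|U_k-U\|_\infty$. Finally, $h\le\mathbb E\max_mU(m)=\gamma$, with equality at the law of the maximiser.

(ii) Given the history, $s_t\sim\nu$, so every threshold has mean reward $\beta$. The mean reward of $m^*$ follows from the symmetry of the coupling.

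(iii) Given $S_1$, the remaining variables couple $\mu'$ with $\nu^{\otimes(k-1)}$. Hence $\sqrt{k-1}\,\mathbb Eh_{k-1}(\mu')\ge(k-1)h_k(\mu)/\sqrt k$. ∎

**Proof of Theorem 3(a).** Fix $\eta\in(0,1)$ and $\kappa>0$ with $\kappa^3<9\beta/(2\gamma)$. We can then choose $l_1$ with
$$\frac{\kappa\gamma}{2\beta}<l_1<l_2:=\frac9{4\kappa^2}.$$
Let $A_n=\kappa n^{2/3}$, and write $n=T-t$ as before.

The adversary draws $m^*\sim\mu^\circ$. While $n\ge\eta T$, it plays a level $k$ that decreases by one after each query. It sets $k=\lceil\frac{l_1+l_2}2n^{2/3}\rceil$ initially, and resets $k$ by this formula whenever a round begins with $k/n^{2/3}\notin[l_1,l_2]$. Once $n<\eta T$ it plays level $0$, where $\mathbb EL_t\ge0$.

Consider a round with $n\ge\eta T$. Since $k\le l_2n^{2/3}$,
$$A_{n+1}-A_n\le\tfrac23\kappa n^{-1/3}\le k^{-1/2}.$$
Since $k\ge l_1n^{2/3}$ and $1-\sqrt{1-1/k}\le1/(2k-1)$, Lemma 3 gives
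$$A_n\big(h_k(\mu)-\mathbb Eh_{k-1}(\mu')\big)\le\frac{\kappa\gamma}{2l_1}+o(1)\le\beta-\beta_0$$
for some constant $\beta_0>0$ and all large $T$. Let $(k',\mu')$ be the level and posterior after the round, before any reset. Conditionally on the history, the last two displays yield
$$\mathbb E[L_t+A_nh_{k'}(\mu')]\ge A_{n+1}h_k(\mu)+\beta_0q_t .$$

Between resets, $k/n^{2/3}$ moves by $O(1/T)$ per round and by a further $O(T^{-2/3})$ per query. There are thus $O(1+QT^{-2/3})$ resets. By Lemma 3(i), each changes $A_nh_k(\mu)$ by $o(T^{2/3})$, uniformly. Summing over the rounds,
$$\mathbb E\sum_tL_t\ge\kappa\gamma(1-\eta^{2/3})T^{2/3}-o(T^{2/3})+(\beta_0-o(1))\,\mathbb EQ .$$
Drop the last term, and let $\eta\downarrow0$ and $\kappa^3\uparrow9\beta/(2\gamma)$. The coefficient tends to $(\frac92\beta\gamma^2)^{1/3}$. ∎

**Proof of Theorem 3(b).** The adversary draws $m^*\sim\mu^\circ$, starts at level $k_1=\lceil B+T^{3/5}\rceil$, and lowers the level by one after each query until it reaches $0$.

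The difference $Q-B$ is a sum of martingale differences with total variance at most $B$. So $\Pr(Q\ge k_1)\le BT^{-6/5}$. By Lemma 3(iii), the advantage $h_k(\mu)/\sqrt k$ does not decrease in expectation, except at the $k_1$-th query, when it falls by at most $1$. Hence
$$\mathbb E\sum_tL_t\ge\beta B+\frac{Th_{k_1}(\mu^\circ)}{\sqrt{k_1}}-BT^{-1/5}\ge(1-o(1))\Big(\beta k_1+\frac{\gamma T}{\sqrt{k_1}}\Big)-O(T^{3/5}).$$
By the AM–GM inequality, the bracket is at least $(\frac{27}4\beta\gamma^2)^{1/3}T^{2/3}$. ∎

**Proof of Theorem 3(c).** The learner queries at rate $\epsilon=(\alpha g_M^2/(4T))^{1/3}$, which is at most $\beta$ for large $T$. It keeps a vector $Z_t\in\mathbb R^M$, initially zero, and adds $R(\cdot,s_t)/\epsilon$ to it on each query.

Let $J_1,J_2,\dots$ be independent vectors. Each equals $R(\cdot,S)/\epsilon$, with $S\sim\nu$, with probability $\epsilon/\beta$, and equals zero otherwise. Thus $\mathbb EJ_i(m)=1$. Define
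$$\Psi_n(z)=\mathbb E\max_m\Big[z(m)+\sum_{i\le n}(J_i(m)-1)\Big].$$

On round $t$, with $n=T-t$, put
$$H(s)=\epsilon\,[\Psi_n(Z_t+R(\cdot,s)/\epsilon)-\Psi_n(Z_t)].$$
This function is nonnegative and nonincreasing. So $H(s)=\sum_mv_mR(m,s)$ for some $v_m\ge0$. By (10),
$$D:=\Psi_{n+1}(Z_t)-\Psi_n(Z_t)=\mathbb E_\nu H/\beta-1=\sum_mv_m-1,$$
and $D\ge0$ by Jensen's inequality.

When it does not query, the learner plays $m$ with probability $v_m/(1+D)$. This prediction has mean reward $\bar R=H(s_t)/(1+D)\le1$. Conditionally on the past and $s_t$,
$$\mathbb E[\Psi_n(Z_{t+1})-R(a_t,s_t)]=\Psi_n(Z_t)+(D+\epsilon)\bar R\le\Psi_{n+1}(Z_t)+\epsilon .$$
Since $\mathbb E\Psi_0(Z_{T+1})\ge\max_m\mathbb E\sum_tR(m,s_t)$, the regret is at most $\Psi_T(0)+\epsilon T$.

By (10), the vector $\sqrt{\epsilon/T}\sum_{i\le T}(J_i-1)$ has covariance $\min\{r_m,r_{m'}\}-\epsilon$. Its summands are bounded by $(\epsilon T)^{-1/2}\to0$. It therefore converges in law to $(W(r_m))_m$, with bounded second moments. Thus $\Psi_T(0)=(1+o(1))\,g_M\sqrt{\alpha T/\epsilon}$, and substituting $\epsilon$ finishes the proof. ∎

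### A.4 Oblivious Adversaries

**Proof of Theorem 4(a) and (c).** By Section 2.1, we may work in the two-threshold game. Fix $v\in(0,\alpha\beta)$. Under the laws $P^\pm$, let the states be independent with $P^\pm(s_t=0)=\beta\pm\Delta_t$, where $\max_t\Delta_t\to0$. Let $\bar q_t$ be the probability of a query on round $t$, averaged over the two laws. Let $\tau_t$ be the total variation distance between the two laws of the history before round $t$.

For large $T$, both relative entropies between the two laws of $s_t$ are at most $2\Delta_t^2/v$. The chain rule and Pinsker's inequality, averaged over both directions, give
$$\tau_t^2\le\sum_{j<t}\bar q_j\Delta_j^2/v.\tag{11}$$
Compare the learner with threshold $0$ under $P^+$ and with threshold $1$ under $P^-$. Its probabilities of playing $0$ under the two laws differ by at most $\tau_t$. By averaging, some fixed stream has regret at least
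$$\sum_t\Big[\frac{\Delta_t}2(1-\tau_t)+\beta\bar q_t\Big].\tag{12}$$

For (a), take $\Delta_t=\kappa\,(T-t+\lceil\sqrt T\rceil)^{-1/3}$ with $\kappa^3=4\beta v/3$. Then $\Delta_j^2\sum_{t>j}\Delta_t\le\frac32\kappa^3=2\beta v$. By (11) and $\tau_t\le\frac14+\tau_t^2$, expression (12) is at least
$$\frac38\sum_t\Delta_t+\sum_j\bar q_j\Big(\beta-\frac{\Delta_j^2}{2v}\sum_{t>j}\Delta_t\Big)\ge\Big(\frac9{16}-o(1)\Big)\kappa T^{2/3}.$$
As $v\uparrow\alpha\beta$, the coefficient tends to $\frac9{16}(4\pi^2/27)^{1/3}c(\beta)>0.638\,c(\beta)$.

For (c), the stream $s_t\equiv0$ gives regret at least $B$. If $B\le\frac14v^{1/3}T^{2/3}$, take $\Delta_t=(v/T)^{1/3}$. Then (11) gives $\tau_t\le1/2$, and (12) is at least $\frac14v^{1/3}T^{2/3}$. Now let $v\uparrow\alpha\beta$. ∎

For part (b), the learner shrinks its estimate towards zero after a short first phase. It pays for the resulting bias by betting that the estimate is spread out. The bet succeeds because, on a fixed stream, the estimate is asymptotically a shifted Gaussian.

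**Proof of Theorem 4(b).** Put $b=\pi c(\beta)T^{2/3}$ and $\epsilon=\sqrt{\alpha/(\pi b)}$. Then
$$\beta\epsilon T=\frac b{3\pi},\qquad\frac{\alpha\beta T}\epsilon=\frac{b^2}3 .$$
Since $\Phi_1'(-|x|)$ is positive and decays polynomially, we can fix $\kappa\in(0,1)$ such that
$$\kappa\,(|1-x^2|+|x|)\,e^{-x^2/2}\le\Phi_1'(-|x|)\quad\text{for all }x.\tag{13}$$
For a small constant $\sigma>0$, set $N=\lfloor3\sigma^2T\rfloor$ and $\bar b=(1-3\sigma^2)^{2/3}\ge\sigma$. Define
$$\varphi(y)=e^{-y^2/(2\sigma^2)},\qquad\psi(y)=y-\kappa\sigma y\varphi(y),\qquad F(y)=\Phi_{\bar b}(\psi(y))+\kappa\sigma\Big(\frac y2-1\Big)\varphi(y).$$
With $x=y/\sigma$, the difference $|F'(y)-\Phi_{\bar b}'(\psi(y))|$ is at most the left side of (13). Since $|\psi(y)|/\bar b\le|x|$, the value $\Phi_{\bar b}'(\psi(y))$ is at distance at least $\Phi_1'(-|x|)$ from both $0$ and $1$. Hence $0\le F'\le1$.

*The learner.* For $N$ rounds it queries at rate $\epsilon$. On each query it adds $\xi_t/(\epsilon b)$ to an estimate that starts at $0$. Let $Y$ be the final estimate. Let $Y_j^0$ be the sum of $j$ rounds of such increments when the $\xi_t$ are independent with mean zero, and put $F_j(y)=\mathbb EF(y+Y_j^0)$.

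Suppose the current estimate is $y$, and $j$ rounds of this phase follow the current one. If the learner does not query, it plays $0$ with probability
$$u=\epsilon b\,\Big[F_j\Big(y+\frac\alpha{\epsilon b}\Big)-F_j\Big(y-\frac\beta{\epsilon b}\Big)\Big]\in[0,1],$$
and plays $1$ otherwise. After round $N$ it runs Algorithm 1 with horizon $T-N$ and offset $b\psi(Y)$.

*Its regret.* Fix a stream and let $X=\sum_{t\le N}\xi_t$, so that $\mathbb EY=X/b$. As in (7), the next estimate $y'$ satisfies $b\,(\mathbb EF_j(y')-F_{j+1}(y))=u\xi_t$. The expected reward of the first phase is therefore
$$\beta N+(1-\epsilon)\,b\,\big(\mathbb EF(Y)-F_N(0)\big)-\beta\epsilon N .$$
By Lemmas 1 and 2, the second phase has regret at most $b\,\mathbb E\Phi_{\bar b}(\psi(Y))+o(b)$ relative to threshold $1$. Changing the comparator to threshold $0$ adds $X-b\,\mathbb E\psi(Y)=b\kappa\sigma\,\mathbb E[Y\varphi(Y)]$ to the total bound.

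The variances of $Y$ and $Y_N^0$ are bounded, so $|\mathbb EF(Y)-F_N(0)|\le|X|/b+O(1)$. Altogether, uniformly over streams,
$$\frac{\text{regret}}b\le\frac{\sigma^2}\pi+F_N(0)+\kappa\sigma\Big(\mathbb E\varphi(Y)+\frac12\big|\mathbb E[Y\varphi(Y)]\big|\Big)+\frac{\epsilon|X|}b+o(1).\tag{14}$$

*The first two terms.* By the central limit theorem, $Y_N^0$ converges in law to $\mathcal N(0,\sigma^2)$. Under this law, odd terms have mean zero, $\mathbb E\varphi=2^{-1/2}$, and $\mathbb E\psi^2\le\sigma^2(1-2^{-3/2}\kappa\sigma)$. Also
$$\Phi_{\bar b}(y)\le\frac{\bar b}\pi+\frac y2+\frac{y^2}{\pi\bar b},\qquad\bar b=1-2\sigma^2+O(\sigma^4).$$
Here and below, $O(\sigma^j)$ refers to $\sigma\to0$. Since $2^{3/2}\pi<9$,
$$\frac{\sigma^2}\pi+\lim_TF_N(0)\le\frac1\pi-\frac{\kappa\sigma}{\sqrt2}-\frac{\kappa\sigma^3}9+O(\sigma^4).\tag{15}$$

*The remaining terms.* Choose a worst stream for each $T$. Every subsequence has a further subsequence along which $X/(b\sigma)\to x\in[-\infty,\infty]$.

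If $x$ is infinite, the bracket in (14) tends to zero, and $\epsilon|X|/b\le\sigma^2/(\pi\beta)$. The upper limit of (14) is then at most $1/\pi-\kappa\sigma/\sqrt2+O(\sigma^2)$.

If $x$ is finite, then $\epsilon|X|/b\to0$. The identity $\xi_t^2=\alpha\beta+(\alpha-\beta)\xi_t$ shows that the variance of $Y$ tends to $\sigma^2$. Its summands are independent and bounded by $1/(\epsilon b)\to0$, so $Y$ converges in law to $\mathcal N(\sigma x,\sigma^2)$. The bracket in (14) tends to
$$\frac1{\sqrt2}\Big(1+\frac{\sigma|x|}4\Big)e^{-x^2/4}\le\frac{e^{\sigma^2/16}}{\sqrt2}.$$
By (15), the upper limit of (14) is at most $1/\pi-\kappa\sigma^3(\frac19-\frac1{16})+O(\sigma^4)$.

For sufficiently small $\sigma$, both bounds are strictly below $1/\pi$, and neither depends on $x$. Since $b/\pi=c(\beta)T^{2/3}$, this proves the claim. ∎
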